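# Monotonicity in Multidimensional Proportional Apportionment

Claude

*Autonomous unpublished manuscript*

## Abstract

Divisor methods are valued because they respond to votes in the right direction. In three or more dimensions, a proportional apportionment may exist only after the marginals are relaxed, and an electoral rule has to choose among approximate solutions. We ask whether this choice can respect changes in the votes, for fixed marginals and Jefferson/D'Hondt rounding.

For districts, lists, and two genders, we construct a proportional method under which additional votes for a tuple never cost it a seat. It meets the list and gender marginals exactly, misses each district marginal by at most one, and allows arbitrary fixed, feasible bounds on the tuples. When the third dimension is large, in contrast, monotone and homogeneous methods that round the linear relaxation need unbounded deviations.

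We then show that the population paradox is unavoidable, already with two districts, two lists, and two genders: a proportional method that avoids it must, in the worst case, miss a marginal by a constant fraction of the house. The paradox can be avoided by letting tuples exceed their rounded quotients. With districts $D$, lists $L$, two genders, positive votes, and no bounds on the tuples, the worst-case excess required is exactly $\min\{|D|,|L|\}-1$ seats.

## 1 Introduction

A basic demand on an electoral system is that a vote should not work against those it is cast for. In 2008, the German Federal Constitutional Court ruled part of the electoral law unconstitutional because a party could lose seats by gaining votes. A related defect is the *population paradox*, in which seats move from those whose support grew to those whose support shrank. Immunity to this paradox is the classical argument for divisor methods (Balinski and Young, 1982), and monotonicity is among the axioms behind their extension to two dimensions (Balinski and Demange, 1989).

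Cembrano et al. (2022) extended divisor methods to any number of dimensions. Motivated by the election of the Chilean Constitutional Convention, Cembrano et al. (2025a) added bounds on the seats of each tuple and designed methods that account simultaneously for districts, lists, and genders. Exactly proportional apportionments need not exist in this setting. Their guarantee is an apportionment with exact list marginals, district deviations of at most one seat, and gender deviations of at most four.

These deviations leave a choice that does not arise in two dimensions. Many apportionments may satisfy the guarantee, with different marginals, and the usual proof of monotonicity cannot compare them. We ask which of the classical protections survive when this choice is made as well as possible.

**Our contribution.** Throughout, the marginals and the bounds are held fixed while the votes change.

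We first show that negative vote weights can be avoided for districts, lists, and two genders (Theorem 1). Our method is monotone and improves the deviations from $(1,0,4)$ to $(1,0,0)$. Barring ties, it deviates only when no exactly proportional apportionment exists.

The existence results above are proved by rounding the optimum of a linear program, and our method does not proceed in this way. We show that, when the third dimension is large, no homogeneous method of that kind combines monotonicity with constant deviations (Theorem 2).

Finally, we prove that no choice among approximate solutions avoids the population paradox, even if deviations of $o(H)$ are allowed in a house of size $H$. We also determine how far proportionality has to be weakened to avoid it (Theorem 3 and Corollary 1). For two genders, positive votes, and no bounds, the worst-case answer is exactly $\min\{|D|,|L|\}-1$ seats per tuple. For three dimensions of size $n$, it is exponential in $n$.

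**Further related work.** Mathieu and Verdugo (2021) study monotonicity for parties and genders within a single district. Cembrano et al. (2025c) refine the guarantees in multiple dimensions by also controlling the house size. We know of no earlier monotonicity result for approximately proportional methods with $d\ge3$. In one dimension, avoiding the population paradox is incompatible with the quota property (Balinski and Young, 1982; Gölz et al., 2022; Varshney, 2026). In our setting, it conflicts with the divisor principle itself.

We use the flow formulation of Rote and Zachariasen (2007). Patching two Lagrangian optima along a cycle is an idea from budgeted and exact matching (Berger et al., 2011; Yuster, 2012), and Grandoni et al. (2014) use Lagrangian relaxation to design monotone approximation algorithms. The new element in our method is a patching rule that is monotone and preserves a common set of multipliers. The adversary in Theorem 2 follows those for online edge orientation and online apportionment (Ajtai et al., 1998; Cembrano et al., 2025b), and its encoding in a tensor is in the spirit of De Loera and Onn (2006). Theorem 3 is stated through circuit imbalances (Ekbatani et al., 2022), and its positive part resembles the proximity arguments of Hochbaum and Shanthikumar (1990).

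## 2 Preliminaries

An *instance* consists of sets $N_1,\dots,N_d$, a set $E\subseteq\prod_iN_i$ of tuples that receive votes, integer marginals $m_v$ adding up to $H$ in each dimension, and integer bounds $0\le I_e\le U_e$. An instance *without bounds* has $I_e=0$ and $U_e=\infty$. Let $A$ be the incidence matrix, so that $(Ax)_v=\sum_{e:e_i=v}x_e$ for $v\in N_i$. We always assume that some real vector $y$ satisfies $Ay=m$ and $I\le y\le U$. A *table* is an integer vector $x$ with $I\le x\le U$.

Given positive votes $\mathcal V_e$ for $e\in E$, a table is *proportional* if there are multipliers $\lambda_v>0$ whose *quotients* $q_e=\mathcal V_e\prod_i\lambda_{e_i}$ satisfy
$$q_e\ge x_e\ \text{ if }x_e>I_e,\qquad q_e\le x_e+1\ \text{ if }x_e<U_e.\tag{1}$$
It is *$\alpha$-approximate* if, in addition, $|(Ax)_v-m_v|\le\alpha_i$ for every $i$ and $v\in N_i$. These are the notions of Cembrano et al. (2025a).

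The *linear relaxation* minimizes $\sum_e(\log y_e!-y_e\log\mathcal V_e)$ subject to $Ay=m$ and $I\le y\le U$, where $\log y!$ is interpolated linearly between integers. By duality, its integral optima are exactly the proportional tables with $Ax=m$. Cembrano et al. (2022, 2025a) prove that, if $\sum_i1/(\alpha_i+2)\le1$, an $\alpha$-approximate table can be obtained by rounding each entry of an optimum up or down.

A *method* for an instance assigns a table to every positive integer vote vector. We write $x,x'$ for its outputs on $\mathcal V,\mathcal V'$ and consider three properties.

1. **(Monotonicity)** If $\mathcal V'$ arises from $\mathcal V$ by increasing only the entry $e$, then $x'_e\ge x_e$.
2. **(No population paradox)** If $x\ne x'$, then some tuple $e$ with $x_e\neq x'_e$ has $(x'_e-x_e)(\mathcal V'_e-\mathcal V_e)\ge0$. We call such a method *paradox-free*.
3. **(Homogeneity)** If $\mathcal V'_e=\mathcal V_e\prod_i\mu_{e_i}$ for all $e$ and some positive values $\mu_v$, then $x'=x$.

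The second property excludes only the case in which every tuple that gains seats has lost votes and every tuple that loses seats has gained votes.

Suppose that a method minimizes $\Psi(x)-\sum_ex_e\log\mathcal V_e$ over a fixed set, for some function $\Psi$. Adding two optimality inequalities gives
$$\sum_e(x'_e-x_e)(\log\mathcal V'_e-\log\mathcal V_e)\ge0,\tag{2}$$
so the method is monotone and paradox-free. This covers divisor methods for $d\le2$.

## 3 Theoretical Results

We construct the monotone method in Section 3.1, study roundings of the linear relaxation in Section 3.2, and turn to the population paradox in Section 3.3.

### 3.1 A Monotone Method for Districts, Lists, and Two Genders

**Theorem 1.** *Every instance whose dimensions are districts, lists, and two genders admits a monotone and homogeneous method that always returns a $(1,0,0)$-approximate proportional table. If the linear relaxation has a unique optimum and this optimum is integral, the method returns it.*

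We may take $U$ finite, replacing $\infty$ by $H+1$. Let $F(x)$ be the number of seats that $x$ gives to women and $m_F$ the corresponding marginal. The *totals* of a table are its district and list sums. Let $X$ be the set of tables whose totals agree with $m$. For $w\in\mathbb R^E$ and $\theta\in\mathbb R$, define
$$c_{w,\theta}(x)=\sum_e(\log x_e!-w_ex_e)-\theta F(x).$$
A table is *optimal at $(w,\theta)$* if it minimizes this cost among the tables with the same totals.

The *residual graph* of $x$ has the districts and lists as nodes. A tuple $e$ with district $a$ and list $\ell$ gives an arc $a\to\ell$ that adds a seat to $e$ if $x_e<U_e$, and an arc $\ell\to a$ that removes one if $x_e>I_e$. The length of an arc is the resulting change in cost. We identify paths and cycles with vectors in $\{0,\pm1\}^E$.

We use the following standard facts on convex-cost flows (Ahuja et al., 1993).

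- A table is optimal if and only if its residual graph has no negative cycle. Equivalently, it satisfies (1) with votes $\exp(w_e)$, gender multipliers $\exp(\theta)$ and $1$, and some district and list multipliers.
- These multipliers are then valid for every optimal table with the same totals.
- Tables with the same totals are connected by augmentations along cycles. In particular, the residual graphs of all tables in $X$ have the same strongly connected components.

In each component that contains a district, we fix one district as its *root*, independently of the votes.

We call $w$ *generic* if the following two conditions hold for every $\theta$.

- **(G1)** Distinct tables with the same value of $F$ have different costs.
- **(G2)** All differences between two tables of equal cost are parallel.

The nongeneric vectors lie in finitely many hyperplanes. This is clear for (G1). For (G2), a tie with difference $\delta$ and $F(\delta)\neq0$ determines $\theta$ as an affine function of $w$ with gradient $-\delta/F(\delta)$, and nonparallel differences give different functions.

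**Lemma 1.** *If $w$ is generic, at most two tables of $X$ are optimal at any $(w,\theta)$. If there are two, they differ by a residual cycle of length zero.*

*Proof.* Common multipliers leave at most two consecutive values for each entry. The difference of two optimal tables is therefore a sum of residual cycles on disjoint sets of tuples. Their lengths are nonnegative and add up to zero, so all are zero. By (G2), there is only one cycle. Three optimal tables would be collinear by (G2), which is impossible when each entry takes at most two values. ∎

**The construction.** Let $w$ be generic, and consider the lower convex envelope of the points $(F(x),c_{w,0}(x))$ for $x\in X$. By feasibility and the integrality of flows, $m_F$ lies in its domain. By Lemma 1, every table on the envelope is a vertex of it.

If a vertex has $F(x)=m_F$, we return it and call the run *exact*. We then set $x^0=x^1=x$ and let $\theta$ be any value at which $x$ is optimal. These values form an interval of positive length.

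Otherwise, there is a unique $\theta$ with optimal tables $x^0,x^1\in X$ such that $F(x^0)<m_F<F(x^1)$. Let $C=x^1-x^0$, and let $s$ be the root of the component containing this cycle. In the residual graph of $x^0$, take a shortest path from $s$ to a node of $C$, and let $P$ be its initial part up to the first node on $C$.

Walk along $P$, once around $C$, and back along $P$ in reverse, updating the table at each arc. This produces *states*
$$x^0=z^0,\ z^1,\ \dots,\ z^{2r}=x^1.$$
Even states sit at districts and odd states at lists. A state at district $a$ has totals $m+\mathbf 1_s-\mathbf 1_a$, and a state at list $\ell$ has totals $m+\mathbf 1_s+\mathbf 1_\ell$. If a node is visited twice, its second state equals its first state plus $C$.

The $i$th *move* is $z^{2i}-z^{2i-2}$, and its *height* is $h_i=F(z^{2i-1})$. We execute exactly the moves of height at most $m_F$ and return
$$x=x^0+\sum_{i:\,h_i\le m_F}(z^{2i}-z^{2i-2})=x^1-\sum_{i:\,h_i>m_F}(z^{2i}-z^{2i-2}).\tag{3}$$

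The next lemma describes this output. Its last two parts are the key to monotonicity.

**Lemma 2.** *In a run that is not exact, the path $P$ is unique, all states are optimal at $(w,\theta)$, and $x$ is a $(1,0,0)$-approximate proportional table for the votes $\exp(w_e)$. Moreover, the following hold for every tuple $e$ with list $\ell$.*

*(a) If $x_e\ne x^0_e$, these values differ by one, and some state $z$ at $\ell$ has $F(z)\le m_F$ and $z_e=\max\{x_e,x^0_e\}$.*

*(b) If $x_e\ne x^1_e$, these values differ by one, and some state $z$ at $\ell$ has $F(z)>m_F$ and $z_e=\max\{x_e,x^1_e\}$.*

*Proof.* Let $\pi$ give the distances from $s$ in the residual graph of $x^0$, made finite by adding sufficiently long arcs out of $s$. Set $\lambda_a=\exp(-\pi_a)$ for districts and $\lambda_\ell=\exp(\pi_\ell)$ for lists. The triangle inequalities for $\pi$ give (1) for $x^0$. They are tight on $P$, and also on $C$ because its length is zero.

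Hence, for every tuple on the walk, both of its values satisfy (1) with these multipliers, and all states are optimal. For two choices of $P$, the states at a common node of $C$ have the same totals and thus equal cost. By (G2), they differ by a multiple of $C$. Since the paths use no tuple of $C$, they coincide.

A tuple of $C$ is traversed once. A tuple of $P$ is traversed twice, in opposite directions, and the second move is higher than the first by $F(C)>0$. The second move is thus executed only if the first is. In both cases, $x_e$ is one of the two values that $e$ takes along the walk, so $x$ is a proportional table.

Whenever the walk traverses $e$, the state at the list end of the arc has the larger of these two values. The two expressions in (3) now give (a) and (b).

It remains to check the marginals. Every move preserves the list totals. The first move is executed, since $h_1\le F(x^0)+1\le m_F$. The last is not, since $h_r\ge F(x^1)>m_F$. For $0<i<r$,
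$$F(z^{2i})\in\{h_i-1,h_i\}\cap\{h_{i+1}-1,h_{i+1}\}.$$
Therefore, $F(z^{2i})=m_F$ whenever exactly one of the moves $i$ and $i+1$ is executed. Let $i_1<\dots<i_{2p+1}$ be these indices. Then (3) telescopes to
$$x=z^{2i_1}-z^{2i_2}+\dots+z^{2i_{2p+1}},$$
which gives $F(x)=m_F$.

These states sit at distinct districts $a_1,\dots,a_{2p+1}$, because two states at one node have different values of $F$. None sits at $s$, whose states are $x^0$ and $x^1$. The vector of district deviations is $\mathbf 1_s-\mathbf 1_{a_1}+\mathbf 1_{a_2}-\dots-\mathbf 1_{a_{2p+1}}$, so its entries lie in $\{0,\pm1\}$. ∎

*Proof of Theorem 1.* Given $\mathcal V$, run the construction with $w=\log\mathcal V+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{|E|})$. This vector is generic for small $\varepsilon>0$. The run depends only on the signs of finitely many affine functions of $w$, so its output is constant for small $\varepsilon$. This output defines the method.

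The set of $w$ for which a given table is proportional is the projection of a polyhedron, and hence closed. Lemma 2 therefore gives a $(1,0,0)$-approximate proportional table for $\mathcal V$.

A unique optimum of the relaxation remains optimal under a small perturbation. If it is integral, it lies on the envelope and is returned. Scaling the votes by multipliers shifts $\theta$ and adds a function of the totals to the cost. This changes neither the optimal tables nor the shortest paths, so the method is homogeneous.

To prove monotonicity, let $w$ and $\bar w=w+t\mathbf 1_e$ be generic, with $t>0$. We mark the objects of the second run with bars. Suppose that $z$ is optimal at $(w,\theta)$, that $\bar z$ is optimal at $(\bar w,\bar\theta)$, and that they have the same totals. Adding their optimality inequalities gives
$$t(\bar z_e-z_e)+(\bar\theta-\theta)\bigl(F(\bar z)-F(z)\bigr)\ge0.\tag{4}$$
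If equality holds, both tables are optimal at both parameter pairs.

If both runs are exact, (4) gives $\bar x_e\ge x_e$. Assume from now on that at least one is not, and suppose that $x_e>\bar x_e$. We distinguish three cases.

**Case $\bar\theta<\theta$.** Since $F(\bar x^1)>F(x^0)$, inequality (4) gives $\bar x^1_e>x^0_e$. By Lemma 2,
$$x^0_e+1\ \ge\ x_e\ \ge\ \bar x_e+1\ \ge\ \bar x^1_e\ \ge\ x^0_e+1.$$
Equality holds throughout, so neither run is exact. Part (a) for the first run and part (b) for the second give states $z,\bar z$ at the list of $e$ with
$$z_e=\bar z_e,\qquad F(z)\le m_F<F(\bar z).$$
Both walks lie in the component of this list, so they have the same root. The two states therefore have the same totals, which contradicts (4).

**Case $\bar\theta>\theta$.** Since $F(\bar x^0)<F(x^1)$, inequality (4) gives $\bar x^0_e>x^1_e$. As before, we obtain $x_e=x^1_e+1=\bar x^0_e=\bar x_e+1$. Part (b) for the first run and part (a) for the second give states with the same totals, $z_e=\bar z_e$, and $F(\bar z)\le m_F<F(z)$. This again contradicts (4).

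**Case $\bar\theta=\theta$.** We may assume that neither run is exact, since otherwise its parameter can be changed. By (4), $z_e\le\bar z_e$ for all optimal tables $z,\bar z$ with the same totals. If $e$ lies on both $C$ and $\bar C$, then
$$x_e\le\max\{x^0_e,x^1_e\}\le\min\{\bar x^0_e,\bar x^1_e\}\le\bar x_e,$$
a contradiction.

Otherwise, one of the two pairs of optimal tables has equal costs at both $(w,\theta)$ and $(\bar w,\theta)$. By (G2) and $F(C),F(\bar C)>0$, we get $C=\bar C$, and $e$ is not on this cycle. Take states $z,\bar z$ of the two walks at a common node of $C$. They have the same totals, and
$$x_e\in\{x^0_e,z_e\},\qquad\bar x_e\in\{\bar x^0_e,\bar z_e\},\qquad x^0_e\le\bar x^0_e,\qquad z_e\le\bar z_e.$$
Each of the two sets consists of equal or consecutive integers. If either inequality is strict, then
$$x_e\le\left\lceil\frac{x^0_e+z_e}2\right\rceil\le\left\lfloor\frac{\bar x^0_e+\bar z_e}2\right\rfloor\le\bar x_e.$$
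If neither is strict, equality in (4) shows that $\bar x^0$ and $\bar z$ are optimal at $(w,\theta)$. Lemma 1 gives $\bar x^0=x^0$. By (G2), $\bar z-z$ is a multiple of $C$, so $\bar P=P$. The two walks then coincide, and $\bar x=x$. Both alternatives contradict $x_e>\bar x_e$. ∎

### 3.2 Roundings of the Linear Relaxation

We say that a method *rounds the relaxation* if its output is always obtained by rounding each entry of an optimum up or down. The fractional optimum is itself monotone, by (2). The next theorem shows that rounding cannot in general preserve this property with constant deviations.

**Theorem 2.** *For every positive integer $r$, there is a $3$-dimensional instance without bounds, with $2^{O(r)}$ elements per dimension, on which every monotone and homogeneous method that rounds the relaxation misses some marginal by at least $r/4-2$ for some votes.*

The instance has a very large house, and not all tuples receive votes. Its fractional solutions lie on a line along which different tuples change at very different rates. Monotonicity forces the method to round each slow tuple essentially without knowing the fractional parts of the faster ones, as an online algorithm would.

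*Proof.* Let $n=4^r$ and $k=rn^2$, and let $M=2^b$ be the least power of two with $M\ge k$. We call the elements of the third dimension *groups*.

**The instance.** For each $j\in\{0,\dots,kb\}$, create a *square* of four tuples on two new districts and two new lists. A vector in $\ker A$ takes some value $u_j$ on two opposite tuples of the square, which we call positive, and $-u_j$ on the other two. For $j\ge1$, form a group from the two positive tuples of square $j-1$ and one negative tuple of square $j$. This forces $u_j=2u_{j-1}$.

Next, add new districts $0,\dots,n$ and new lists $0,\dots,n$. Create tuples $e_1,\dots,e_k$ in $r$ consecutive *rounds*, each of which contains one tuple for every district–list pair in $\{1,\dots,n\}^2$. Form a group from $e_i$ and an unused negative tuple of square $(i-1)b$.

Finally, add one tuple for each pair $(a,0)$, $(0,\ell)$, and $(0,0)$, where $1\le a,\ell\le n$. The district and list equations determine their values uniquely and consistently. Put all tuples that have no group yet into one last group, whose equation follows from the others.

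The kernel of $A$ is then spanned by an integer vector $g$ with $g_{e_i}=M^{i-1}$ and with entries $\pm M^k$ on the last square. Each dimension has $O(k\log k)$ elements. Let all entries of $y^0$ equal $\|g\|_\infty+1$, and set $m=Ay^0$ and $y(t)=y^0+tg$.

**The outputs along the line.** Up to a constant, the objective at $y(t)$ is a fixed convex function of $t$ minus $t\log\prod_e\mathcal V_e^{g_e}$. This convex function has a breakpoint at every
$$t=\sum_{i=1}^kt_iM^{-i},\qquad t_i\in\{0,\dots,M-1\}.$$
We can thus choose positive rationals $\rho_t$, increasing in $t$, such that $y(t)$ is the unique optimum whenever $\prod_e\mathcal V_e^{g_e}=\rho_t^{M^k}$. Any two vote vectors with this product differ by multipliers. By homogeneity, they have the same output $x(t)$.

For $t<t'$, both products can be realized by votes that differ only at $e_i$. Indeed, give this tuple $\rho_t^{M^{k-i+1}}$ or $\rho_{t'}^{M^{k-i+1}}$ votes, give all others one vote, and clear denominators with a common factor. This factor does not affect the product, because $\sum_eg_e=0$. Hence $x(t)_{e_i}$ is nondecreasing in $t$.

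**Choosing the digits.** Suppose that $t_1,\dots,t_{i-1}$ are fixed. They determine the integer part of $y(t)_{e_i}$, and its fractional part lies in $[t_i/M,(t_i+1)/M)$. For any digits $u<u'$, monotonicity implies that $e_i$ receives this integer part for all $t$ with $t_i=u$, or one more seat for all $t$ with $t_i=u'$.

This gives two ways to fix $t_i$, each valid for all choices of the later digits.

- We can *pass*: using $(u,u')=(0,M-1)$, we bring the error $x(t)_{e_i}-y(t)_{e_i}$ within $1/M$ of $0$.
- We can *play*: using $(u,u')=(M/2-1,M/2)$, we bring the error within $1/M$ of one of the values $\pm1/2$, and we learn which.

We call $0$ or $\pm1/2$ the *nominal error* of $e_i$.

After $j$ rounds, we maintain $4^{r-j}$ districts with a common sum $\xi_j$ of nominal errors and $4^{r-j}$ lists with a common sum $\eta_j$, where $\xi_j-\eta_j=j/2$. In the next round, we match half of these districts with half of these lists, play on the matching, and pass elsewhere.

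At least half of the played tuples have the same sign. If it is positive, we continue with their districts and with unmatched lists. If it is negative, we continue with their lists and with unmatched districts. In either case, the invariant is restored.

After $r$ rounds, some district or list has a sum of nominal errors of absolute value at least $r/4$. The true errors change this sum by at most $k/M\le1$, and its one remaining tuple contributes less than one. ∎

The proof applies unchanged to any deterministic rounding procedure that sees only the fractional optimum. No such procedure with constant deviations is monotone on all $3$-dimensional instances.

### 3.3 The Population Paradox

In this section, instances have no bounds. For an integer $\sigma\ge0$, a table is *proportional with slack $\sigma$* if some multipliers give quotients with
$$x_e-\sigma\le q_e\le x_e+1\qquad\text{for every }e\in E.$$
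Each tuple thus receives its rounded quotient and at most $\sigma$ further seats. Slack zero is ordinary proportionality.

A *circuit* is a nonzero integer vector in $\ker A$ with minimal support and coprime entries. We assume that $\ker A\neq\{0\}$. Let $\bar\kappa$ be the largest absolute entry of a circuit, and let $\kappa$ be the largest ratio $|g_e/g_f|$ between two nonzero entries of a circuit $g$.

**Theorem 3.** *Fix the set of tuples $E$ and a slack $\sigma$.*

*(a) If $\sigma\ge\bar\kappa-1$ and some table meets the marginals, there is a paradox-free, monotone, and homogeneous method with slack $\sigma$ that meets all marginals exactly.*

*(b) If $\sigma<\kappa-1$, there is $c>0$ with the following property. For infinitely many $H$, there are marginals, met by some table, for which every paradox-free method with slack $\sigma$ misses a marginal by more than $cH$ for some votes.*

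For a circuit $g$ with support $S$, call two tables *aligned* if their difference has the sign of $g$ at every tuple of $S$, or the opposite sign at every tuple of $S$. The following lemma allows us to prove (b) without assuming homogeneity.

**Lemma 3.** *Consider a paradox-free method with finitely many outputs, a circuit $g$, and $\rho>0$. There is $R$ such that every ball of radius $R$ in the hyperplane $g^\perp$ contains a point $u$ for which all distinct outputs on votes with $\|\log\mathcal V-u\|_\infty\le\rho$ are pairwise aligned.*

*Proof.* Let $x\ne x'$ be outputs that are not aligned, and let $\delta=x'-x$. Consider the convex set of vectors $h$ with $h_e\operatorname{sign}(\delta_e)\ge1$ whenever $\delta_e\ne0$. Either some $e\in S$ has $\delta_e=0$, or the products $g_e\delta_e$ take both signs. In both cases, $g\cdot h$ takes both signs on this set, so the set contains some $h\in g^\perp$.

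Let $Z$ be the set of $u\in g^\perp$ for which both $x$ and $x'$ occur on votes with $\|\log\mathcal V-u\|_\infty\le\rho$. Suppose that $u$ and $u+th$ lie in $Z$ with $t>2\rho$. Take votes near $u+th$ with output $x$ and votes near $u$ with output $x'$. From the former to the latter, every tuple that gains seats loses votes, and every tuple that loses seats gains votes. This is excluded.

Thus the Borel set $Z$ meets each line parallel to $h$ in a set of diameter at most $2\rho\|h\|_2$. By Fubini's theorem, it covers an $O(1/R)$ fraction of any ball of radius $R$, uniformly in the center. There are finitely many pairs of outputs, so these sets do not cover the ball when $R$ is large. ∎

*Proof of Theorem 3.* Write $W=\sigma+1$.

**Part (a).** Define
$$\Phi(j)=W\log\Gamma\!\left(\frac{j+1}W\right)+j\log W.$$
This function is convex for $j\ge0$ and satisfies $\Phi(j+W)-\Phi(j)=W\log(j+1)$. Let $x$ solve
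$$\min\Bigl\{\sum_e\bigl(\Phi(x_e)-x_e\log\mathcal V_e\bigr):\ Ax=m,\ x\in\mathbb Z_{\ge0}^E\Bigr\},\tag{5}$$
with ties broken by a fixed order. This method is homogeneous, and it is monotone and paradox-free by (2).

By Farkas' lemma, multipliers for slack $\sigma$ exist if
$$\sum_eg_e\log\mathcal V_e\le\sum_{g_e>0}g_e\log(x_e+1)+\sum_{g_e<0}g_e\log(x_e-\sigma)\tag{6}$$
for every $g\in\ker A$ that is negative only on tuples with $x_e>\sigma$. Every vector in $\ker A$ is a nonnegative combination of circuits whose nonzero entries agree with it in sign (Rockafellar, 1969). It therefore suffices to check circuits.

For such a circuit, $|g_e|\le W$, so $x+g$ is feasible in (5). Hence the left side of (6) is at most $\sum_e(\Phi(x_e+g_e)-\Phi(x_e))$. By convexity, a term with $g_e>0$ is at most
$$\frac{g_e}W\bigl(\Phi(x_e+W)-\Phi(x_e)\bigr)=g_e\log(x_e+1),$$
and a term with $g_e<0$ is at most
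$$\frac{|g_e|}W\bigl(\Phi(x_e-W)-\Phi(x_e)\bigr)=g_e\log(x_e-\sigma).$$
This proves (6).

**Part (b).** Take a circuit $g$ with support $S$ and tuples $p,p'\in S$ such that $g_p>W|g_{p'}|$. Extend $S$ to a set $B$ whose columns span the column space of $A$ and which supports no kernel vectors other than the multiples of $g$.

Let $y^0$ equal an integer $N$ on $B\setminus\{p\}$ and zero elsewhere. Set $m=Ay^0$, so that $H=(|B|-1)N$. With $\beta=1/(24W\|g\|_1)$, define
$$y(\tau)=y^0+\tau g,\qquad\psi(\tau)=\sum_{e\in S}g_e\log y(\tau)_e\qquad\text{for }\tau\in[\beta N,2\beta N].$$
Suppose that a paradox-free method with slack $\sigma$ always has deviations at most $\gamma N$. We derive a contradiction for small $\gamma>0$ and large $N$. The constants in $O(\cdot)$ depend only on $A$ and $\sigma$.

Apply Lemma 3 with $\rho=1+\max_\tau|\psi(\tau)|$. Use the ball whose center equals $2T$ on $B$ and $T$ elsewhere; this center lies in $g^\perp$ because $\sum_eg_e=0$. For the resulting point $u$, consider the votes
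$$\mathcal V(\tau)_e=\left\lceil\exp\bigl(u_e+\psi(\tau)g_e/\|g\|_2^2\bigr)\right\rceil,$$
with outputs $x(\tau)$ and quotients $q(\tau)$. We let $T\to\infty$ with $N$ fixed. For large $T$, distinct outputs $x(\tau)$ are aligned. The multipliers cancel along $g$, so, uniformly in $\tau$,
$$\sum_eg_e\log q(\tau)_e=\sum_eg_e\log\mathcal V(\tau)_e=\psi(\tau)+o(1).\tag{7}$$

*The tuples outside $B$ are negligible.* Write $q=q(\tau)$. Since $Aq=m+O(\gamma N)$, some $y^*$ supported on $B$ satisfies $Ay^*=Aq$ and $y^*=y(\beta N)+O(\gamma N)$. This vector is nonnegative for small $\gamma$.

Put $\tilde{\mathcal V}=\exp(-2T)\mathcal V(\tau)$. The vector with entries $\log(q_e/\tilde{\mathcal V}_e)$ lies in the row space of $A$, so
$$\sum_{e\in E}q_e\log(q_e/\tilde{\mathcal V}_e)=\sum_{e\in B}y^*_e\log(q_e/\tilde{\mathcal V}_e).$$
As $T$ grows, $q$ and $y^*$ stay bounded. So do $\log\tilde{\mathcal V}_e$ for $e\in B$ and $T+\log\tilde{\mathcal V}_e$ for $e\notin B$. The right side is therefore bounded above, while the left side is $T\sum_{e\notin B}q_e$ plus a bounded term. Hence $q_e=o(1)$ outside $B$.

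*The outputs follow the line.* By the previous step and the choice of $B$, we have $q=y^0+tg+O(\gamma N)$ for some real $t$. Suppose that $t-\tau$ exceeds a sufficiently large multiple of $\gamma N$. Then $\operatorname{sign}(g_e)(q_e-y(\tau)_e)\ge1$ for all $e\in S$, which contradicts (7). The same argument applies to $\tau-t$. Thus
$$x(\tau)=y(\tau)+O(\gamma N).\tag{8}$$
In particular, for small $\gamma$, we have $q_p\le3\beta Ng_p$ and $q_e\ge N/2$ on $S\setminus\{p\}$.

*The entry $p$ changes by at most $W$ at a time.* Let $|\tau-\tau'|\le1/T$, with outputs $x,x'$ and quotients $q,q'$, and suppose that $x'_p\ge x_p+W+1$. Then $q'_p\ge q_p+1$. For the other tuples of $S$, alignment gives $\operatorname{sign}(g_e)(q'_e-q_e)\ge-\sigma$. Hence
$$\sum_eg_e\log\frac{q'_e}{q_e}\ \ge\ g_p\log\Bigl(1+\frac1{3\beta Ng_p}\Bigr)-\frac{2\sigma\|g\|_1}N\ \ge\ \frac1{12\beta N}.$$
By (7), the left side tends to zero, a contradiction.

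To conclude, order the distinct outputs $x(\tau)$ by their entry $p$. Each gap between consecutive outputs is crossed by some pair $\tau,\tau'$ at distance at most $1/T$, so it has size at most $W$. By alignment, the entry $p'$ changes by at least one across each gap, always in the same direction. Therefore,
$$x(2\beta N)_p-x(\beta N)_p\le W\,\bigl|x(2\beta N)_{p'}-x(\beta N)_{p'}\bigr|.$$
Together with (8), this gives $(g_p-W|g_{p'}|)\beta N\le O(\gamma N)$, which is false for small $\gamma$. ∎

The two thresholds in Theorem 3 coincide for two genders.

**Corollary 1.** *Suppose that all tuples receive votes, that is, $E=\prod_iN_i$.*

*(i) For districts $D$, lists $L$, and two genders, with $n=\min\{|D|,|L|\}\ge2$, we have $\kappa=\bar\kappa=n$. Paradox-free methods with slack $\sigma$ and deviations $o(H)$ thus exist for all marginals if and only if $\sigma\ge n-1$.*

*(ii) If three dimensions have at least two elements each, paradox-free proportional methods need deviations $\Omega(H)$ in the worst case.*

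*(iii) For three dimensions of size $n\ge2$, paradox-free methods with deviations $o(H)$ need slack at least $2^{\lfloor n/2\rfloor-1}-1$.*

*Proof.* For the upper bound in (i), let $g$ be a circuit with support $S$. Let $Q$ consist of a maximal independent set of district and list rows, restricted to $S$. This matrix is totally unimodular. If the row $F$, restricted to $S$, lies in its span, the nonzero entries of $g$ are $\pm1$.

Otherwise, Cramer's rule bounds each $|g_e|$ by the absolute value of a maximal minor of $Q$ with the row $F$ appended. Expanding along that row, the minor equals $\pm F(C)$, where $C$ is zero or a cycle in the district–list multigraph. A cycle has at most $n$ entries of each sign, so $\bar\kappa\le n$.

For the lower bound, let $C$ equal $+1$ on $(i,i,\text{woman})$ and $-1$ on $(i,i+1,\text{man})$, with indices modulo $n$. Set
$$g=C+n\bigl(\mathbf 1_{(1,1,\text{man})}-\mathbf 1_{(1,1,\text{woman})}\bigr).$$
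Then $Ag=0$. The support of $g$ is a connected multigraph with $2n$ nodes and $2n+1$ edges. Its cycle space has dimension two, and $F$ does not vanish on it, so $g$ is a circuit. It has entries $n$ and $1$, so $n\le\kappa\le\bar\kappa$. Since $E$ contains all tuples, any marginals are met by some table, and Theorem 3 gives (i).

For (ii), use this circuit with $n=2$, keeping all further coordinates fixed. For (iii), use a chain of $\lfloor n/2\rfloor$ squares from the proof of Theorem 2, with all ungrouped tuples placed in one last group. ∎

## 4 Description of the Apportionment Methods

Our results give two methods for districts, lists, and two genders.

**The monotone proportional method.** This is the method of Theorem 1. To compute it, start with the cheapest tables in $X$ among those with the fewest and those with the most women. Solve the biproportional problem at the value of $\theta$ for which these two tables have equal cost. A strictly cheaper table has an intermediate number of women, and it replaces the table on its side of $m_F$. After at most $H+2$ flow computations, we obtain an exact solution or the pair $x^0,x^1$. One shortest-path computation then gives (3).

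As an example, take an even number $n$ of districts and of lists, each with one seat, and require parity. List $i$ runs a woman in district $i$ and a man in district $i+1$, modulo $n$. The only tables in $X$ elect all men or all women, so exact district and list marginals force a gender deviation of $n/2$. With root $1$, the moves have heights $1,\dots,n$, and the method executes the first $n/2$. It reaches parity by transferring one seat from district $n/2+1$ to district $1$.

**The paradox-free method.** This method solves the integer program (5) with $W=\min\{|D|,|L|\}$. For $W=1$, we have $\Phi(j)=\log j!$, which is the usual Jefferson/D'Hondt objective.

**Comparison summary.** The table lists the worst-case guarantees for positive votes, no bounds, and $n=\min\{|D|,|L|\}\ge2$.

| Method | Deviations | Slack | Monotone | Paradox-free |
|---|---|---|---|---|
| Cembrano et al. (2025a) | $(1,0,4)$ | $0$ | no guarantee | no |
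| Monotone proportional | $(1,0,0)$ | $0$ | yes | no |
| Paradox-free | $(0,0,0)$ | $n-1$ | yes | yes |

## 5 Discussion

The two classical protections of divisor methods separate when gender becomes a third dimension. Monotonicity can be kept together with proportionality, exact list marginals, and exact parity. Immunity to the population paradox requires a worst-case slack of $\min\{|D|,|L|\}-1$ seats, and allowing $o(H)$ deviations does not reduce it.

Our results concern the allocation step, once marginals and bounds have been set. They do not cover a vote that changes a list marginal or the identity of a district's top-voted candidate. The lower bounds use large houses and say nothing about how often the paradoxes occur in real elections.

We leave open whether monotone methods with constant deviations exist when the third dimension is arbitrarily large. By Theorem 2, a homogeneous method of this kind cannot be a rounding of the relaxation. One special case is easy in every dimension. If $U_e-I_e\le1$ for all tuples and $\sum_i1/(\alpha_i+2)\le1$, return the first $\alpha$-approximate table in a fixed order. Increasing $\mathcal V_e$ can only add admissible tables with $x_e=U_e$ and remove tables with $x_e=I_e$, so this method is monotone. The remaining difficulty therefore comes from tuples that compete for several seats.
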